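# When Is AdaBoost a Support Vector Machine?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments suggest that AdaBoost singles out the same patterns as a support vector machine (SVM), yet AdaBoost is known to miss the maximum margin on some data. We show that the geometry of the base class separates these two behaviors.

Let the base class be the unit ball of a normed space of linear functions, of finite dimension at least three, and let the inputs range over the dual ball. Consider AdaBoost with exact line search, aborted when a step reaches a fixed bound. We prove that all its infinite runs on all separable training sets approach the maximum margin *if and only if the norm comes from an inner product*, in which case the limit is an SVM. The same equivalence holds for constant steps of any one size. For every other norm, two patterns suffice for a failure, however ties are broken.

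On data that are separable for the kernel in question, we also prove convergence to the hard margin SVM without offset for three further base learners: (1) regularized kernel methods with a convex decreasing loss, under reweighting or resampling, (2) randomly drawn binary hypotheses, with steps proportional to the edge, and (3) least squares RBF nets with fixed basis functions and weight decay. In (1) and (3) the steps must stay between positive constants, and in (3) they must be small unless the weight decay is large.

**Keywords:** AdaBoost, maximum margin, support vectors, support patterns, steepest descent, inner product spaces

## 1. Introduction

AdaBoost (Freund & Schapire, 1997) and the SVM (Boser, Guyon, & Vapnik, 1992) are both explained by margins, but only the SVM is defined by one. The evidence on how far they agree points in two directions.

Rätsch, Onoda, and Müller (2001) boosted RBF nets and found that the patterns of asymptotically smallest margin, their *support patterns*, largely coincide with the support vectors of an SVM. They also noticed that the average weight of a pattern, its *influence*, resembles a Lagrange multiplier, and they asked for a closer analysis of the relation between the two methods. In the other direction, Rudin, Daubechies, and Schapire (2004) found a finite class of binary hypotheses on which AdaBoost misses the maximum margin. Its weights need not even approach a cycle (Wang, 2026).

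Most positive results restrict the steps. Shrinkage brings the margin close to its maximum (Zhang & Yu, 2005; Telgarsky, 2013). With steps that tend to zero, the maximum is reached in the Euclidean norm (Soudry et al., 2018; Nacson et al., 2019) and in other norms as well (Gunasekar et al., 2018; Fan, Schmidt, & Thrampoulidis, 2025). For sufficiently curved norms, a small multiple of the edge is also an admissible step (Ji & Telgarsky, 2021; Wang et al., 2023). In these results the norm determines *which* margin is maximized. We show that, with AdaBoost's own steps, it determines *whether* the margin is maximized.

Section 2 states the main theorem: in finite dimension at least three, only inner product norms guarantee the maximum margin. To our knowledge, earlier counterexamples concern particular base classes, and no characterization was known. The theorem is about real-valued linear hypotheses with inputs from the whole dual ball. It does not classify binary base classes on restricted input spaces.

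In Section 3 we treat the Hilbert case. For separable data and suitably bounded steps, we show that the support patterns are exactly the patterns on the margin of the SVM, for several kinds of base learner. Section 4 proves the converse, by reducing it to a theorem of Kakutani on projections. Section 5 shows by examples how much of the margin can be lost.

## 2. AdaBoost over a normed class of hypotheses

### 2.1. Algorithm

Let $V$ be a real normed space of finite dimension, with unit ball $B$. Its elements act as linear hypotheses on inputs $x\in V^*$ with $\|x\|_*\le1$. The base class $H$ is $B$, or any compact symmetric set with convex hull $B$. A dictionary of features and their negatives gives the $\ell_1$ norm. Sign vectors give the $\ell_\infty$ norm, and orthogonal matrices give the spectral norm.

For a training set $(x_1,y_1),\dots,(x_l,y_l)$ with $y_i=\pm1$, we call $z_i=y_ix_i$ a *pattern*. The margin of $F\in V$, the maximum margin and the error function are

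$$\varrho(F)=\frac{\min_i z_i(F)}{\|F\|},\qquad \gamma=\max_{F\ne0}\varrho(F),\qquad G(F)=\frac1l\sum_{i=1}^l e^{-z_i(F)},$$

with $\varrho(0)=0$. The training set is *separable* if $\gamma>0$.

The norm $\|F\|$ is the least total weight with which $F$ can be written as a combination of base hypotheses. Thus $\varrho$ depends on the direction of $F$, and not on how the algorithm assembled it.

> **Initialize:** $F_0=0$.
>
> **Do for** $t=1,2,\dots$
>
> 1. Set $w_t(i)\propto \exp\{-y_iF_{t-1}(x_i)\}$ with $\sum_iw_t(i)=1$, and $m_t=\sum_iw_t(i)z_i$.
> 2. Choose $h_t\in H$ with the largest edge $r_t=\sum_iw_t(i)y_ih_t(x_i)=m_t(h_t)$.
> 3. Choose a step $b_t$ and set $F_t=F_{t-1}+b_th_t$.

*Figure 1.* The boosting scheme. Each way of breaking ties in step 2 defines a run.

We consider three step rules.

* **(L)** *Line search:* $b_t$ minimizes $G(F_{t-1}+bh_t)$. The run is aborted if there is no minimizer below a constant $\Gamma$. This is AdaBoost for real-valued hypotheses (Schapire & Singer, 1999), with the abort condition of Rätsch et al. (2001, figure 10).
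* **(C)** *Constant steps:* $b_t=\varepsilon$. This is $\varepsilon$-boosting, or normalized steepest descent.
* **(P)** *Proportional steps:* $b_t=\eta r_t$. This is steepest descent on $\log G$.

Since $m_t$ is a convex combination of patterns, $\gamma\le r_t=\|m_t\|_*\le1$.

### 2.2. How much of the margin is reached?

For small $\Gamma$, line search secures about half of the margin in every norm. The following lemma is a variant of bounds by Rätsch et al. (2001) and Rätsch and Warmuth (2005).

**Lemma 1.** *On a separable training set, rule (L) gives $b_t\ge\gamma$ and*

$$\|F_t\|\ \ge\ -\log G(F_t)\ \ge\ \tfrac12e^{-2\Gamma}\gamma\sum_{j\le t}b_j. \tag{1}$$

*In an infinite run, $\liminf\varrho(F_t)\ge\frac12e^{-2\Gamma}\gamma$.*

**Proof:** Put $\psi(s)=\log G(F_{t-1}+sh_t)-\log G(F_{t-1})$. Then $\psi'(0)=-r_t$ and $\psi'(b_t)=0$. The second derivative is a weighted variance of the numbers $z_i(h_t)\in[-1,1]$, so $\psi''\le1$. On $[0,b_t]$ the weights, and hence the variance, change by a factor of at most $e^{2\Gamma}$. Therefore

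$$r_t=\int_0^{b_t}\psi''(s)\,ds\le b_t,\qquad -\psi(b_t)=\int_0^{b_t}s\,\psi''(s)\,ds\ge\tfrac12e^{-2\Gamma}b_tr_t .$$

Summing and using $z_i(F)\le\|F\|$ gives (1). The last claim follows from $-\log G(F)\le\min_iz_i(F)+\log l$ and $\|F_t\|\le\sum_{j\le t}b_j$. □

We say that a step rule *maximizes the margin* if $\varrho(F_t)\to\gamma$ in every infinite run on every separable training set.

**Theorem 2.** *Let $3\le\dim V<\infty$, and fix any $\Gamma>0$ and $\varepsilon>0$. The following are equivalent.*

1. *The norm of $V$ comes from an inner product.*
2. *Rule (L) with this $\Gamma$ maximizes the margin.*
3. *Rule (C) with this $\varepsilon$ maximizes the margin.*
4. *Rule (P) maximizes the margin for every $\eta>0$.*

*If they hold, $F_t/\|F_t\|$ converges in all these runs to the hard margin SVM without offset. If they fail, then for (L), for (C), and for (P) with any sufficiently large $\eta$, there is a separable set of two patterns that admits an infinite run and on which every infinite run has $\limsup\varrho(F_t)<\gamma$.*

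The positive half is Theorem 4(a). The negative half consists of Theorems 8 and 10.

## 3. Support patterns and support vectors

In this section the input space is arbitrary. Let $k$ be a kernel with Hilbert space $\mathcal F$, scaled so that $k(x,x)\le1$. We put $z_i=y_ik(x_i,\cdot)$ and assume that the training set is separable in $\mathcal F$.

We recall the geometry of the SVM without offset. Let $z^*$ be the point of least norm in the convex hull of the $z_i$. Then $\gamma=\|z^*\|$, the SVM classifies by the sign of $z^*$, and

$$\langle z_i-z^*,z^*\rangle\ge0,\qquad \|z_i-z^*\|\le1. \tag{2}$$

Let $I$ be the set of indices with equality in the first inequality. These are the patterns on the margin of the SVM. Its Lagrange multipliers, normalized to sum to one, form the set $\mathcal A$ of probability vectors with $\sum_i\alpha(i)z_i=z^*$. They vanish outside $I$.

### 3.1. A convergence lemma

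The next lemma requires neither that $G$ decreases nor that the weights settle down. Its proof adapts the analysis of the MinOver perceptron (Krauth & Mézard, 1987). For that algorithm, the faster rate in part 3 is due to Martinetz (2004).

**Lemma 3.** *Let $F_0=0,F_1,\dots$ be functions on the input space, with weights $w_t$ as in figure 1. Suppose there are coefficients with*

$$0\le c_t(i)\le c_+w_t(i),\qquad \sum_ic_t(i)\ge c_->0, \tag{3}$$

*such that $\bar F_t=\sum_{j\le t}\sum_ic_j(i)z_i$ satisfies $F_t(x_i)-\bar F_t(x_i)=o(t)$ for all $i$. Put $S_t=\sum_{j\le t}\sum_ic_j(i)$ and $\alpha_t=\sum_{j\le t}c_j/S_t$.*

1. *The distance from $\alpha_t$ to $\mathcal A$ tends to zero. Moreover, $F_t(x)/S_t\to z^*(x)$ at every $x$ with $F_t(x)-\bar F_t(x)=o(t)$.*
2. *The patterns with the smallest value of $\lim y_iF_t(x_i)/S_t$ are exactly those in $I$. The weights of all other patterns decay exponentially.*
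3. *If $F_t=\bar F_t$, then*
$$\|F_t/S_t-z^*\|\le\frac{\sqrt{2c_+\log l+c_+^2}}{c_-\sqrt t}.$$
*If in addition some $\alpha\in\mathcal A$ is positive on all of $I$, the left side is $O(1/t)$.*

**Proof:** Define

$$R_t=\bar F_t-S_tz^*,\qquad N_t=\max_i|F_t(x_i)-\bar F_t(x_i)|,\qquad d_t(i)=y_iF_{t-1}(x_i)-\min_jy_jF_{t-1}(x_j).$$

We have $w_t(i)\le e^{-d_t(i)}$. Hence $\sum_iw_t(i)d_t(i)$ is at most the entropy of $w_t$, which is at most $\log l$. By (2), and because $z^*$ is a convex combination of patterns,

$$\langle z_i-z^*,R_{t-1}\rangle\le\langle z_i-z^*,\bar F_{t-1}\rangle\le d_t(i)+2N_{t-1}. \tag{4}$$

The increment $R_t-R_{t-1}=\sum_ic_t(i)(z_i-z^*)$ has norm at most $c_+$. Thus

$$\|R_t\|^2\le\|R_{t-1}\|^2+2c_+(\log l+2N_{t-1})+c_+^2. \tag{5}$$

It follows that $\|R_t\|=o(t)$, while $S_t\ge c_-t$. So $\sum_i\alpha_t(i)z_i=\bar F_t/S_t\to z^*$, which gives part 1 by compactness of the simplex. For $i\notin I$, $d_t(i)$ therefore grows linearly, which gives part 2. Setting $N_t=0$ in (5) gives the first bound of part 3.

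For the second bound, let $U$ be the span of the vectors $z_j-z^*$, $j\in I$. A combination of them with strictly positive coefficients vanishes. Hence there is $\theta>0$ with

$$\min_{j\in I}\langle z_j-z^*,R\rangle\le-\theta\|R\|\qquad\text{for all }R\in U.$$

By part 2 and (3), $R_t$ stays at bounded distance from $U$. For $j\in I$ we have $\langle z_j-z^*,F_t\rangle=\langle z_j-z^*,R_t\rangle$. So the right side of (4) can be replaced by $d_t(i)-\theta\|R_{t-1}\|+O(1)$, and (5) becomes

$$\|R_t\|^2\le\|R_{t-1}\|^2-2c_-\theta\|R_{t-1}\|+O(1).$$

Thus $R_t$ is bounded. □

### 3.2. Base learners with a kernel

We call the steps *bounded* if they lie in a fixed compact subinterval of $(0,\infty)$. They may depend on $h_t$ and on the past in any way.

**Theorem 4.** *Let the training set be separable in $\mathcal F$. In each of the following cases Lemma 3 applies to infinite runs, and $F_t(x)/S_t\to z^*(x)$ for every $x$. In the randomized cases this holds almost surely for each $x$.*

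*(a) The base class is the unit ball of $\mathcal F$ and the steps are bounded. This includes (L), (C) and (P).*

*(b) The steps are bounded, and $h_t$ minimizes*
$$\sum_iv_t(i)\,\phi(y_ih(x_i))+\tfrac\lambda2\|h\|^2$$
*over $\mathcal F$. Here $\lambda>0$, and $\phi:\mathbb R\to[0,\infty)$ is convex and non-increasing, with $\phi(u)<\phi(0)$ for some $u>0$. The vector $v_t$ is either $w_t$ or the vector of relative frequencies in a bootstrap sample, of any size, drawn from $w_t$.*

*(c) The $h_t$ are drawn independently from a distribution on $\pm1$-valued hypotheses, $k(x,x')=\mathbf E\,h(x)h(x')$, and $b_t=\eta r_t$ with any $\eta>0$. Here $r_t$ may be negative.*

*In (a), and in (b) with $v_t=w_t$, we have $F_t=\bar F_t$.*

**Proof:** (a) Here $h_t=m_t/r_t$, so $c_t=b_tw_t/r_t$ satisfies (3). The three rules have bounded steps by Lemma 1 and $\gamma\le r_t\le1$.

(b) The optimality condition reads $h_t=\lambda^{-1}\sum_iv_t(i)g_iz_i$, where $-g_i$ is a subgradient of $\phi$ at $y_ih_t(x_i)$. Comparison with $h=0$ gives $\|h_t\|^2\le2\phi(0)/\lambda$. Hence $0\le g_i\le g_+$ for a constant $g_+$.

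Choose $\delta,g_->0$ such that all subgradients of $\phi$ on $(-\infty,\delta]$ are at most $-g_-$. If $\lambda^{-1}\sum_iv_t(i)g_i<\delta$, then $\|h_t\|<\delta$, so every $g_i$ is at least $g_-$. In all cases, therefore,

$$\lambda^{-1}\sum_iv_t(i)g_i\ge\min(\delta,g_-/\lambda).$$

Let $c_t(i)$ be the conditional expectation of $b_tv_t(i)g_i/\lambda$ given the past. Since $v_t$ has conditional mean $w_t$, (3) holds. The difference $F_t(x)-\bar F_t(x)$ is a martingale with bounded increments, so it is almost surely $o(t)$. For $v_t=w_t$ we omit the expectation and obtain $F_t=\bar F_t$.

(c) The conditional mean of $b_th_t(x)$ is $\eta\sum_iw_t(i)y_ik(x_i,x)$. Take $c_t=\eta w_t$ and use the same martingale argument. □

Case (b) covers kernel logistic regression and soft margin SVMs without offset. The limit is independent of the loss, of $\lambda$ and of the resampling. Case (c) with $\eta=1$ uses the least squares coefficient of Gentle AdaBoost (Friedman, Hastie, & Tibshirani, 2000). For regression, a kernel limit of randomized boosting was found by Ustimenko, Beliakov, and Prokhorenkova (2023).

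### 3.3. RBF nets

The base learner of Rätsch et al. (2001) fits an RBF net by weighted least squares with weight decay. If the basis functions $g_1,\dots,g_n$ are held fixed, it computes

$$h_t=\arg\min_{h\in\mathcal F}\ \sum_iw_t(i)(y_i-h(x_i))^2+\lambda\|h\|^2 \tag{6}$$

for a kernel proportional to $\sum_jg_j(x)g_j(x')$. The squared loss is not monotone in the margin, so $h_t$ can have negative coefficients. For small steps, the offending terms telescope.

**Theorem 5.** *Let the training set be separable in $\mathcal F$, let $h_t$ be given by (6) with $\lambda>0$, and let the steps be bounded. Suppose that either $\lambda>1/4$, or $b_t\le\min(1,\sqrt\lambda/2)$ for all $t$. Then Lemma 3 applies and $F_t/S_t\to z^*$ in $\mathcal F$. Under the second condition, the distance from $w_t$ itself to $\mathcal A$ tends to zero.*

Appendix A contains the proof. Since $\mathcal A$ is convex, the last conclusion carries over to the influence $\mu_t=\sum_{j\le t}b_jw_j/\sum_{j\le t}b_j$.

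### 3.4. Soft margins

The regularized algorithm $\text{AdaBoost}_{\text{Reg}}$ of Rätsch et al. (2001), with exponent $p=1$, replaces $y_iF_t(x_i)$ by $y_iF_t(x_i)+C\sum_{j\le t}b_jw_j(i)$. It does so both in the weights and in the line search.

**Corollary 6.** *Run this algorithm with $C>0$, rule (L) and the kernel vote $h_t=m_t$ on any training set, separable or not. In an infinite run, $\mu_t$ converges to the normalized Lagrange multipliers $\alpha^*$ of*

$$\min\ \|f\|^2+\frac1C\sum_i\xi_i^2\quad\text{subject to}\quad y_if(x_i)\ge1-\xi_i,$$

*and $F_t/\sum_{j\le t}b_j\to\sum_i\alpha^*(i)z_i$, which is a positive multiple of the solution.*

**Proof:** This problem is the hard margin problem for the patterns $(z_i,\sqrt C e_i)\in\mathcal F\times\mathbb R^l$ (e.g. Cristianini & Shawe-Taylor, 2000). They are linearly independent, so they are separable and $\alpha^*$ is unique. The algorithm is the unregularized one on these patterns, with their weighted mean as hypothesis. The variance bound in the proof of Lemma 1 gives $b_t\ge1/(1+C)$. After rescaling the kernel, Lemma 3 applies with $c_t$ a fixed multiple of $b_tw_t$, so that $\alpha_t=\mu_t$. □

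All these proofs rest on one fact: in a Hilbert space, a sum of hypotheses that are expansions in the hardest patterns is again such an expansion. We now show that the conclusion fails in every other norm.

## 4. Failure in all other norms

We return to the setting of Section 2. A *plane* is a two-dimensional linear subspace. Let $\Lambda$ be the supremum, over planes $\Pi\subset V^*$, of the least norm of a projection of $V^*$ onto $\Pi$. We use three classical results.

* **Kakutani's theorem** (Kakutani, 1939; see Amir, 1986). If $\dim V\ge3$ and $\Lambda=1$, then the norm comes from an inner product.
* **The Ewald–Larman–Rogers theorem** (Ewald, Larman, & Rogers, 1970). The directions of the line segments in the boundary of a convex body form a null set of the sphere.
* **Straszewicz's theorem** (see Schneider, 2014). Every extreme point of a convex body is a limit of exposed points, that is, of unique maximizers of linear functionals.

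If all planes in a dense set admit projections of norm at most $K$, then $\Lambda\le K$. To see this, take a convergent subsequence of the projections.

### 4.1. Cycles on two patterns

**Lemma 7.** *Let $g,g'\in H$ maximize the functionals $a,a'\in V^*$ over $H$. Let $s>0$, $F=g+sg'$ and $v=a-a'$, and suppose that $a(F)=a'(F)=1$ and $v(g)>0$. For $\beta>0$ and $\kappa>1$ define two patterns by*

$$z_\pm=\tau(a\pm\kappa v),\qquad \tau=\frac{\operatorname{artanh}(1/\kappa)}{\kappa\beta\,v(g)}. \tag{7}$$

*The hypotheses $g,g',g,g',\dots$ with steps $\beta,s\beta,\beta,s\beta,\dots$ produce $m_t=\tau a$ for odd $t$ and $m_t=\tau a'$ for even $t$. So each is a valid choice in figure 1, and $\varrho(F_t)\to\tau/\|F\|$. Moreover, $\|z_\pm\|_*\to0$ as $\kappa\to\infty$ or $\beta\to\infty$.*

**Proof:** The weighted mean of the two patterns is

$$m_t=\tau\big(a-\kappa\tanh(\tau\kappa\,v(F_{t-1}))\,v\big).$$

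Since $v(F)=0$, the value $v(F_{t-1})$ alternates between $0$ and $\beta v(g)$. By (7), the hyperbolic tangent alternates between $0$ and $1/\kappa$. Finally, $F_{2n}=n\beta F$ and $z_\pm(F)=\tau$, and both $\tau$ and $\tau\kappa$ tend to zero in the stated limits. □

### 4.2. Line search

On two patterns, AdaBoost maximizes a determinant alternately in its two arguments. We use this to confine it to a plane that contains no maximum margin classifier.

**Theorem 8.** *Let $1<K<\Lambda$ and $\Gamma>0$. There is a nonempty open set of separable training sets with two patterns on which every run of (L) satisfies $\varrho(F_t)\le\gamma/K$ for all $t$. At least one of these training sets admits an infinite run.*

**Proof:** *Choice of a plane.* For $f=(f_1,f_2)\in V^*\times V^*$ put

$$D_f(h,h')=f_1(h)f_2(h')-f_2(h)f_1(h'),\qquad \Phi(f)=\max_{h,h'\in B}D_f(h,h').$$

The function $\Phi$ is locally Lipschitz. So for almost every $f$, it is differentiable at $f$ and $\Pi=\operatorname{span}(f_1,f_2)$ is a plane. Fix such an $f$, and call a pair $h,h'\in B$ *extremal* if $|D_f(h,h')|=\Phi(f)$.

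If $D_f(h,h')=\Phi(f)$, then $\tilde f\mapsto\Phi(\tilde f)-D_{\tilde f}(h,h')$ is minimal at $f$. Hence the two partial gradients of $\Phi$ at $f$ are

$$f_2(h')h-f_2(h)h'\qquad\text{and}\qquad f_1(h)h'-f_1(h')h .$$

They span the same plane as $h,h'$, because the matrix of coefficients has determinant $\Phi(f)>0$. The gradients do not depend on the pair. Thus *all extremal pairs span one plane $E\subset V$*.

By bilinearity there is an extremal pair $g_1,g_2\in H$. Let $n_1,n_2$ be the basis of $\Pi$ with $n_i(g_j)=\delta_{ij}$. Then $n_1=\pm D_f(\cdot,g_2)/\Phi(f)$ and $n_2=\pm D_f(g_1,\cdot)/\Phi(f)$, so both have norm one. The map

$$Ph=n_1(h)g_1+n_2(h)g_2$$

projects $V$ onto $E$, and its adjoint projects $V^*$ onto $\Pi$. Since $K<\Lambda$, we can choose $f$ so that $\|P\|>K$.

*Choice of the patterns.* Take $p\in B$ with $\|Pp\|=\|P\|$, and put $p_j=n_j(p)\in[-1,1]$. Neither $p_j$ is zero, since $\|Pp\|>1$. After changing the signs of $g_j$ and $n_j$ if necessary, both are positive.

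Apply Lemma 7 with $g=g_1$, $g'=g_2$, $s=p_2/p_1$, $a=n_1$ and $a'=n_2/s$. Choose $\beta$ with $\beta,s\beta<\Gamma$, and then $\kappa$ so large that $\|z_\pm\|_*<1$. Since $a'(g)=a(g')=0$, the cycle satisfies $m_{t+1}(h_t)=0$, which is the condition for exact line search. It is therefore an infinite run of (L). Also $z_\pm(p)=\tau p_1$, so $\gamma\ge\tau p_1$.

*Margins in $E$ are small.* Restriction to $E$ maps $\Pi$ onto $E^*$. Hence there is $n=\nu_1n_1+\nu_2n_2$ that has norm one on $E$ and satisfies

$$\nu_1p_1+\nu_2p_2=n(Pp)=\|P\|>1.$$

As $|\nu_j|=|n(g_j)|\le1$, both $\nu_j$ are positive. So $\tau p_1n/\|P\|$ is a convex combination of $\tau a$ and $\tau a'$, and thus of $z_+$ and $z_-$. It follows that

$$\varrho(F')\le\tau p_1/\|P\|\le\gamma/\|P\|\qquad\text{for all }F'\in E. \tag{8}$$

*Every run stays in $E$.* For any linearly independent pair of patterns $Z$, put $M_Z(h)=\max_{h'\in B}|D_Z(h,h')|$. In a run of (L) on $Z$, both $m_{t+1}$ and $D_Z(h_t,\cdot)$ are nonzero elements of the span of $Z$ that vanish at $h_t$. Such elements lie on one line, since $m_t(h_t)>0$. Therefore $h_{t+1}$ maximizes $|D_Z(h_t,\cdot)|$, and

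$$M_Z(h_{t+1})\ge|D_Z(h_t,h_{t+1})|=M_Z(h_t). \tag{9}$$

For $Z=(z_+,z_-)$, the form $D_Z$ is a nonzero multiple of $D_f$. Any first hypothesis has $n_1(h_1)=1$, so $(h_1,g_2)$ is extremal. By (9), every $h_t$ belongs to an extremal pair and lies in $E$. Thus (8) applies to all $F_t$.

*Perturbation.* Let $Z'\to Z$. Then $M_{Z'}\to M_Z$ uniformly on $B$, and $n_1(h_1)\to1$ uniformly over the runs on $Z'$. By (9), $M_Z(h_t)\ge\max_BM_Z-o(1)$, uniformly in $t$ and in the run. By compactness, all $h_t$ lie within $o(1)$ of $E$. By (1), so do all $F_t/\|F_t\|$. Since $\|P\|>K$ and the maximum margin is continuous in the patterns, (8) gives the claim near $Z$. □

### 4.3. Constant and proportional steps

For a plane $\Pi\subset V^*$, let $\|F\|_\Pi$ be the least norm of a hypothesis that agrees with $F$ on $\Pi$. In Lemma 7 take $\Pi=\operatorname{span}(a,a')$. Then $\gamma\ge\tau/\|F\|_\Pi$, and so

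$$\lim_{t\to\infty}\varrho(F_t)\le\gamma\,\frac{\|F\|_\Pi}{\|F\|}. \tag{10}$$

We need a cycle without ties for which this ratio is less than one. Call two functionals $u,u'$ of norm one *admissible* if they have unique maximizers $g,g'$ on $B$ and $g'\ne\pm g$.

**Lemma 9.** *Let $\dim V=3$, with a norm that does not come from an inner product. Assign to each admissible pair a number $s\in[1/3,3]$ in any way. Then some admissible pair, with $\Pi=\operatorname{span}(u,u')$, satisfies*

$$\|g+sg'\|_\Pi<\|g+sg'\|.$$

Appendix B contains the proof.

**Theorem 10.** *Let $3\le\dim V<\infty$, with a norm that does not come from an inner product. There is $\theta<1$ with the following property. For rule (C) with any $\varepsilon>0$, and for rule (P) with any sufficiently large $\eta$, there is a separable set of two patterns on which every run has $\limsup\varrho(F_t)\le\theta\gamma$.*

**Proof:** The parallelogram law fails in some three-dimensional subspace $W\subset V^*$. For patterns in $W$, every run in $V$ projects to a run in the quotient $V/W^\perp$. The maximum margin is the same in both spaces, and passing to the quotient does not increase $\|F_t\|$. So we may assume $\dim V=3$.

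For an admissible pair put $A=u(g')$ and $A'=u'(g)$. By uniqueness of the maximizers, $g,g'\in H$ and $|A|,|A'|<1$. For rule (C) let $s=1$. For rule (P) let $s$ be the positive root of

$$1+sA=s(A'+s), \tag{11}$$

which lies between $\sqrt2-1$ and $\sqrt2+1$.

Let $F=g+sg'$. The numbers $u(F)=1+sA$ and $u'(F)=A'+s$ are positive. This is clear for $s=1$. In (11), the left side is positive if $s\le1$, and the right side is positive if $s\ge1$. With $a=u/u(F)$ and $a'=u'/u'(F)$ we get

$$(a-a')(g)=\frac{s(1-AA')}{u(F)\,u'(F)}>0,$$

so Lemma 7 applies. Use the pair given by Lemma 9, and set $\theta=\|F\|_\Pi/\|F\|<1$.

For (C), take $\beta=\varepsilon$ and $\kappa$ so large that $\|z_\pm\|_*\le1$.

For (P), take $\kappa=2$. The edges alternate between $\tau/u(F)$ and $\tau/u'(F)$, and by (11) the second is $s$ times the first. The cycle thus follows rule (P) with $\eta=\beta u(F)/\tau$. This is a fixed positive multiple of $\beta^2$, so every large $\eta$ is obtained with $\|z_\pm\|_*\le1$.

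There are no ties, so the cycle is the only run, and (10) finishes the proof. □

By Kakutani's theorem, Theorem 8 applies to every norm in dimension at least three that does not come from an inner product. Together with Theorems 4(a) and 10, this proves Theorem 2. In particular, the failure occurs for sign descent in at least three variables, and for spectral descent on matrices with at least two rows and two columns.

## 5. Examples

### 5.1. A dictionary of three features

Let $V=\mathbb R^3$ with the $\ell_1$ norm and $H=\{\pm e_1,\pm e_2,\pm e_3\}$. For $1/2<\omega<1$ consider

$$z_+=\tfrac13(3,-2,\omega),\qquad z_-=\tfrac13(-1,2,\omega).$$

If $\Gamma>\frac34\log3$, rule (L) alternates between $e_1$ and $e_2$ with step $\frac34\log3$. The weights alternate between $(\frac12,\frac12)$ and $(\frac14,\frac34)$, and the margin tends to $1/6$. The hypothesis $e_3$ has margin $\omega/3$ and is never chosen.

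Lemma 7, with $a=(1,0,\omega)$, $a'=(0,1,\omega)$ and $s=1$, gives the same ratio for arbitrarily small steps. Letting $\omega\to1$ shows that the factor $1/2$ in Lemma 1 cannot be improved.

### 5.2. The $\ell_p$ norms

With constant steps no positive fraction of the margin is guaranteed, even for norms arbitrarily close to the Euclidean one.

**Corollary 11.** *Let $V=\mathbb R^3$ with the $\ell_p$ norm, where $1<p<\infty$ and $p\ne2$. For all $\varepsilon,\delta>0$ there is a separable set of two patterns on which rule (C) gives $\lim\varrho(F_t)\le2\delta\gamma$.*

**Proof:** Let $N$ be the dual $\ell_q$ norm. A functional $u\neq0$ has the unique maximizer $\nabla N(u)$. Put $e=(0,1,\delta)$ and $x=(1,\xi,\zeta)$, where $\xi,\zeta>0$ and $(\zeta/\xi)^{q-2}=\delta^{-2}$. This is possible because $q\ne2$.

For $\omega>0$ the functionals $\pm x+\omega e$ are admissible after normalization, and they span $\Pi=\operatorname{span}(x,e)$. As in the proof of Theorem 10, the bound (10) holds for rule (C) with

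$$F=\nabla N(x+\omega e)-\nabla N(x-\omega e).$$

As $\omega\to0$, the direction of $F$ tends to that of $\nabla^2N(x)e$. This vector is a positive multiple of

$$F^0=\delta\,\xi^{2-q}\operatorname{diag}(1,\xi^{q-2},\zeta^{q-2})\,(e-\vartheta x),\qquad \vartheta=\frac{\xi^{q-1}+\delta\zeta^{q-1}}{N(x)^q}.$$

Now let $\xi\to0$ with $\zeta/\xi$ fixed. Then $F^0\to(0,\delta,1)$. The vector $n=(\delta\xi-\zeta,-\delta,1)$ is annihilated by $\Pi$, and $F^0-n\to(0,2\delta,0)$. Hence $\|F\|_\Pi/\|F\|<2\delta$ if we choose first $\xi$ and then $\omega$ small enough. □

## 6. Conclusion

Among normed base classes of finite dimension at least three, AdaBoost is guaranteed to maximize the margin exactly when the maximum margin classifier is an SVM. In a Hilbert space, steps of any bounded size leave the limit unchanged, and the support patterns are the patterns on the margin of the SVM. In every other norm, an oscillation between two patterns can displace the limit permanently.

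Theorem 5 explains the overlap of support patterns and support vectors for RBF nets with fixed basis functions. The experiments of Rätsch et al. (2001) adapted the centers and widths and used line search with very small weight decay, and that setting is not covered here. We also leave open the case of dimension two, line search with unbounded steps, and a characterization of the binary base classes on which AdaBoost always maximizes the margin.

## Appendix

### A. Proof of Theorem 5

We drop the index $t$ and mark quantities of the next iteration with a prime. Let $u_i=\langle z_i,h\rangle$, with mean $r$ and variance $v$ under $w$. The optimality condition of (6), and its inner product with $h$, are

$$\lambda h=\sum_iw(i)(1-u_i)z_i,\qquad \lambda\|h\|^2+v=r(1-r)\le\tfrac14. \tag{12}$$

Hence $v\le1/4$ and $|u_i|\le1/(2\sqrt\lambda)$. Since $r\le\|h\|$, we also get $0\le r\le1/(1+\lambda)$.

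If $\lambda>1/4$, then $c_t(i)=b_tw_t(i)(1-u_i)/\lambda$ satisfies (3) with $F_t=\bar F_t$, and we are done.

Now let $b\le\min(1,\sqrt\lambda/2)$, and put $\xi_i=b(u_i-r)$. Then $|\xi_i|\le1/2$, so $e^{-\xi_i}=1-\xi_i+\theta_i$ with $0\le\theta_i\le\xi_i^2$. The new weights are $w'(i)=w(i)e^{-\xi_i}/Z$, where $Z=1+\sum_iw(i)\theta_i\in[1,1+b^2v]$. Therefore

$$\Delta:=m'-m=-\sum_iw(i)\xi_iz_i+\epsilon,\qquad \epsilon=\sum_iw(i)\theta_i(z_i-m').$$

Here $\|\epsilon\|\le2b^2v$ and $\|\Delta\|\le b\sqrt v+2b^2v\le2b\sqrt v$. With $\beta=b(1-r)\in(0,1]$, Eq. (12) becomes

$$\lambda b\,h=\beta m+\Delta-\epsilon. \tag{13}$$

This is a discrete form of the regularized Newton flow of Attouch and Svaiter (2011).

Along the step, no weight falls below $e^{-1/2}$ times its initial value. So the weighted variance of the $u_i$ stays at least $v/2$. The derivative of their weighted mean is minus this variance, whence $\langle\Delta,h\rangle\le-bv/2$. Using (13),

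$$\begin{aligned}\beta(\|m'\|^2-\|m\|^2)&=2\lambda b\langle h,\Delta\rangle-(2-\beta)\|\Delta\|^2+2\langle\epsilon,\Delta\rangle\\&\le-\lambda b^2v+\|\epsilon\|^2\ \le\ -\tfrac12\lambda b^2v,\end{aligned}$$

because $\|\epsilon\|^2\le4b^4v^2\le\lambda b^2v/4$. Thus $\|m_t\|$ is non-increasing and $\sum_tb_t^2v_t\le2/\lambda$. In particular, $\sum_t\|\epsilon_t\|$ and $\sum_t\|\Delta_t\|^2$ are finite.

The coefficients $c_t=\beta_tw_t/\lambda$ satisfy (3), since $\beta_t/\lambda\ge b_t/(1+\lambda)$. Summing (13) shows that $F_t-\bar F_t$ is bounded in $\mathcal F$. Lemma 3 now gives $F_t/S_t\to z^*$.

It remains to treat the weights. One step decreases $\log G$ by $br-\log Z$, and (13) gives

$$\lambda br=\beta\|m\|^2+\tfrac12\big(\|m'\|^2-\|m\|^2-\|\Delta\|^2\big)-\langle\epsilon,m\rangle .$$

Summing, we find

$$-\log G(F_t)=\sum_{j\le t}\frac{\beta_j}{\lambda}\|m_j\|^2+O(1).$$

The left side equals $\min_iy_iF_t(x_i)+O(1)=S_t(\gamma^2+o(1))$, where $S_t=\sum_{j\le t}\beta_j/\lambda$. So the monotone sequence $\|m_t\|$ tends to $\gamma$. Every limit point of $w_t$ therefore represents the point of least norm in the convex hull, and lies in $\mathcal A$. □

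### B. Proof of Lemma 9

Suppose that equality holds for every admissible pair. Let $d\in V$ be a direction that is not parallel to any segment in the boundary of $B$. By the Ewald–Larman–Rogers theorem, almost every direction qualifies. Put $\Pi=d^\perp$, let $\pi:V\to V/\mathbb Rd$ be the quotient map, and let $|\cdot|$ be the norm with unit ball $Q=\pi(B)$. Then $\|F\|_\Pi=|\pi F|$.

*Lifting the boundary.* The preimages in $B$ of a point $p\in\partial Q$ lie in $\partial B$ and form a convex subset of a line parallel to $d$. So there is exactly one preimage, $\sigma(p)$. By uniqueness and compactness, $\sigma$ is continuous, odd, and affine on each segment in $\partial Q$. Extend it to $V/\mathbb Rd$ by positive homogeneity. Then $\sigma(p)$ is the only preimage of $p$ with norm $|p|$.

Let $p$ and $p'\ne\pm p$ be exposed points of $Q$. Their exposing functionals, viewed as unit vectors of $\Pi$, are admissible, with maximizers $\sigma(p)$ and $\sigma(p')$. Our assumption says that $\|\sigma(p)+s\sigma(p')\|=|p+sp'|$. Hence

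$$\sigma(p+sp')=\sigma(p)+s\,\sigma(p')\qquad\text{for some }s\in[1/3,3]. \tag{14}$$

This is trivially true for $p'=\pm p$. By Straszewicz's theorem, continuity, and compactness of $[1/3,3]$, it holds for any two extreme points of $Q$.

*The lift is linear.* Write $\sigma(p)=Tp+\chi(p)d$, where $T$ is a linear right inverse of $\pi$. Different choices of $T$ change $\chi$ by arbitrary linear functionals. Choose $T$ so that $M=\max_{\partial Q}|\chi|$ is minimal. Since $\chi$ is odd, $M=\max_{\partial Q}\chi$.

Suppose $M>0$, and let $Y=\{p\in\partial Q:\chi(p)=M\}$. The origin lies in the convex hull of $Y$. Otherwise some linear functional would be positive on the compact set $Y$, and subtracting a small multiple of it from $\chi$ would reduce $M$.

A point of $Y$ that is not extreme lies inside an edge of $Q$. Since $\chi$ is affine on this edge, both its endpoints belong to $Y$, and they are extreme. By Carathéodory's theorem there are extreme points $p_1,p_2,p_3\in Y$, not necessarily distinct, with

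$$\lambda_1p_1+\lambda_2p_2+\lambda_3p_3=0,\qquad\lambda_1\ge\lambda_2\ge\lambda_3\ge0,\qquad\lambda_1+\lambda_2+\lambda_3=1 .$$

Equation (14) gives $(1+s)M=\chi(p_1+sp_2)\le M|p_1+sp_2|$. So $|p_1+sp_2|=1+s$, and the whole segment from $p_1$ to $p_2$ lies in $\partial Q$. But then

$$\tfrac13\ge\lambda_3=|\lambda_1p_1+\lambda_2p_2|=\lambda_1+\lambda_2\ge\tfrac23,$$

which is impossible. Hence $M=0$, and $\sigma$ is linear.

*Conclusion.* The map $\sigma\circ\pi$ is a projection of norm one with kernel $\mathbb Rd$. Its adjoint is a projection of norm one onto $\Pi$. These planes $\Pi$ are dense, so $\Lambda=1$. By Kakutani's theorem the norm comes from an inner product, contrary to the hypothesis. □
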